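# Logarithmic Approximation Guarantees for the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the traveling salesman problem with drone (TSP-D), a truck and a drone jointly serve a set of customers in minimum time. Let α bound the factor by which the drone is faster than the truck between any two locations. Agatz, Bouman and Schmidt gave a (2+α)-approximation, which was later improved to 3/2+α. We replace the linear dependence on α by a polylogarithmic one, for symmetric metric travel times and unlimited flight range. Using a recent orienteering algorithm of Belgi and Nutov, we obtain a randomized polynomial-time algorithm with expected ratio O(log²(2α)). The exponent 2 is optimal unless NP has randomized quasi-polynomial algorithms. For each fixed α, we obtain expected ratio ln α + 6.2 in polynomial time, which is below 3/2+α for all α ≥ 7. If in addition the drone is never slower than the truck, we obtain ½ ln α + 7.4. For large fixed α, we show that the ratio ½ ln α − O(ln ln α) is NP-hard to achieve.

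## 1 Introduction

A delivery truck that carries a drone does not have to drive to every address. The drone can take a parcel to a customer who is awkward to reach by road and then come back for the next one. Agatz et al. [2016] formalized the resulting planning task as the traveling salesman problem with drone (TSP-D).

Their worst-case analysis depends on the largest ratio $\alpha$ between driving time and flying time. They show that an optimal truck-only tour is a $(1+\alpha)$-approximation, and that the minimum spanning tree heuristic is a $(2+\alpha)$-approximation (their Theorems 4.1 and 4.2). Othman et al. [2017] improved the polynomial-time guarantee to $\min\{3/2+\alpha,\ 1+\sqrt N\}$ for $N$ customers. This is the best explicit guarantee for the TSP-D that we know of.

Since $\alpha$ is a maximum over all pairs of locations, it can be large even for an ordinary drone. Two customers on opposite banks of a river, far from a bridge, are enough. An example of Agatz et al. shows that truck-only tours can lose the full factor $1+\alpha$. A sublinear guarantee therefore requires an algorithm that decides which customers to leave to the drone.

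We give such an algorithm and show that its dependence on $\alpha$ is essentially optimal. In the model of Section 3, we make three contributions.

1. We give a randomized polynomial-time algorithm with expected ratio $O(\log^2(2\alpha))$. It uses the orienteering algorithm of Belgi and Nutov [2026]. In fact $\alpha$ can be replaced by a parameter $\kappa\le\alpha$ that measures how much the speed-up varies between pairs of locations (Theorem 5.1).
2. For fixed $\alpha$, we obtain expected ratio $\ln\alpha+6.2$. If the drone is never slower than the truck, we obtain $\frac12\ln\alpha+7.4$ (Theorem 5.2). The halved coefficient comes from the triangle inequality for flying times.
3. Under standard complexity assumptions, neither the exponent $2$ nor the coefficient $\frac12$ can be lowered (Theorems 6.1 and 6.2).

| Setting | Earlier ratio | New expected ratio | Hard ratio (large $\alpha$) |
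|---|---|---|---|
| $\alpha$ part of the input | $3/2+\alpha$ | $O(\log^2(2\alpha))$ | $\log^{2-\varepsilon}\alpha$ |
| $\alpha$ fixed | $3/2+\alpha$ | $\ln\alpha+6.2$ | $\frac12\ln\alpha-O(\ln\ln\alpha)$ |
| $\alpha$ fixed, drone never slower | $3/2+\alpha$ | $\frac12\ln\alpha+7.4$ | $\frac12\ln\alpha-O(\ln\ln\alpha)$ |

Table 1: Polynomial-time approximability of the TSP-D as a function of $\alpha$

Both explicit ratios are below $3/2+\alpha$ for every $\alpha\ge7$. We claim no improvement for smaller $\alpha$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 derives the structural facts behind the algorithm, which we present and analyze in Section 5. Section 6 contains the hardness results, and Section 7 lists open questions.

## 2 Related Literature

Routing a truck together with a drone was first studied by Murray and Chu [2015] and Agatz et al. [2016]. Wang et al. [2017] bound the possible savings for fleets of trucks and drones. The closest earlier results are the guarantees of Agatz et al. and Othman et al. quoted above.

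If the truck waits during every flight, the TSP-D becomes a traveling purchaser problem. Ravi and Salman [1999] approximate the metric version of that problem within a factor polylogarithmic in the instance size. For its ring-star special case they obtain a constant factor. Waiting loses at most a factor 2, so their work already implies a guarantee for the TSP-D that is polylogarithmic in the number of customers. It also implies a constant guarantee when flying times are proportional to driving times. Our concern is the best dependence on $\alpha$ alone, without proportionality.

We use submodular orienteering as a subroutine. Chekuri and Pál [2005] gave a logarithmic approximation for it in quasi-polynomial time, and a recent preprint of Belgi and Nutov [2026] achieves this in polynomial time. Only Theorem 5.1 depends on that preprint. In the Appendix we show that the older algorithm of Călinescu and Zelikovsky [2005] suffices for the ratio $O(\log^{3+\varepsilon}(2\alpha))$.

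Several of our techniques are borrowed. Building a backbone on a random sample of customers is due to Gupta et al. [2003], and we bound the distance to the sample as in the core detouring of Eisenbrand et al. [2010]. Cutting a tour at the best of several offsets goes back to Haimovich and Rinnooy Kan [1985]. Our greedy analysis follows Wolsey [1982] and the relative greedy method of Zelikovsky [1996]. We correct parities as in Christofides [1976]. Clustering customers around representatives is standard in facility location [Shmoys et al., 1997]. Our hardness results are reductions from the theorems of Halperin and Krauthgamer [2003] and of Chlebík and Chlebíková [2008]; the latter builds on Trevisan [2001].

## 3 Problem Definition

We use the model of Agatz et al. [2016]. The set $V$ consists of $n\ge2$ nodes: the depot $v_0$ and the customers. Driving times $c$ and flying times $c^d$ are rational metrics on $V$. In particular they are symmetric, and positive between distinct nodes. The customers in a given set $V^t$ must be served by the truck.

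An *operation* starts and ends at nodes where both vehicles are present, and these two nodes may coincide. The truck follows a walk from the start to the end. The drone either rides along, or flies from the start to one customer outside $V^t$ and then to the end. The duration of the operation is the maximum of the driving time and the flying time.

A *solution* is a sequence of consecutive operations from $v_0$ to $v_0$ that serves every customer. Nodes may be visited repeatedly. The duration of a solution is the sum of the durations of its operations, and $t^*$ denotes the minimum duration. The flight range is unlimited; the Appendix treats a limited range.

We define
$$\alpha=\max\Big\{1,\max_{u\ne v}\frac{c(u,v)}{c^d(u,v)}\Big\},\qquad \beta=\max\Big\{1,\min_{u\ne v}\frac{c(u,v)}{c^d(u,v)}\Big\},\qquad \kappa=\frac\alpha\beta .$$
Thus $1\le\kappa\le\alpha$, and $\kappa=1$ if $c^d$ is proportional to $c$.

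We write $c(v,W)=\min_{w\in W}c(v,w)$, and likewise for other distances. A walk $P$ has node set $V_P$ and length $c(P)$. The length of a shortest truck tour through $W$ is $\operatorname{tsp}(W)$. A randomized algorithm has *expected ratio* $r$ if it always returns a solution and the expected duration is at most $rt^*$.

## 4 Theoretical Insights

We first construct a cheap set of truck stops, called the backbone. We then show that an optimal truck route can be cut into short pieces attached to the backbone. Finally, we bound the time needed for the customers whom the truck route misses.

### 4.1 Properties of an optimal solution

Fix an optimal solution with truck route $\mathcal R^*$, and let $V^*$ be the node set of this route. We give each node $v$ a *hub* $h(v)\in V^*$. If $v\in V^*$, then $h(v)=v$. Otherwise, choose an operation in which the drone serves $v$, and let $h(v)$ be whichever of its start and end is closer to $v$ in $c^d$. Put
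$$f(v)=c^d(v,h(v)),\qquad \sigma(v)=c(v,h(v)).$$
The following bounds are essentially those of Agatz et al. [2016, Section 4.1].

**Lemma 4.1.** *We have $c(\mathcal R^*)\le t^*$, $\ 2\sum_v f(v)\le t^*$ and $\ 2\sum_v\sigma(v)\le\alpha t^*$. For every nonempty $W\subseteq V$,*
$$\operatorname{tsp}(W)\le t^*+2\sum_{v\in W}\sigma(v).$$

*Proof.* The truck drives for at most $t^*$. Distinct nodes $v\notin V^*$ are served in distinct operations, and the operation of $v$ lasts at least $2f(v)$. Moreover, $\sigma(v)\le\alpha f(v)$. For the last claim, add to $\mathcal R^*$ a round trip from $h(v)$ to $v$ for each $v\in W$, and take shortcuts. □

List the nodes as $u_0=v_0,u_1,\dots,u_{n-1}$ in the order in which $\mathcal R^*$ first reaches their hubs, and put $u_n=v_0$. With $e_i=c(h(u_i),h(u_{i+1}))$, the triangle inequality gives
$$\sum_{i=0}^{n-1}e_i\le t^*. \tag{1}$$

### 4.2 A random backbone

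Sample each customer independently with probability $p=1/(3\alpha)$. The *backbone* $W_0$ consists of $v_0$, the set $V^t$ and the sampled customers. Let $A=\sum_v c(v,W_0)$.

**Lemma 4.2.** *We have $\mathbb E[\operatorname{tsp}(W_0)]\le\frac43t^*$ and $\mathbb E[A]\le4\alpha t^*$.*

*Proof.* The function $\sigma$ vanishes on $V^t\cup\{v_0\}$. Lemma 4.1 therefore gives $\mathbb E[\operatorname{tsp}(W_0)]\le t^*+p\alpha t^*=\frac43t^*$.

Fix $0<i<n$. Let $J\ge0$ be the least integer such that $u_{i+J}$ is sampled or $i+J=n$. Then
$$c(u_i,W_0)\le\sigma(u_i)+\sum_{j=0}^{J-1}e_{i+j}+\sigma(u_{i+J}).$$
For $i+j<n$ we have $\Pr[J>j]=(1-p)^{j+1}$ and $\Pr[J=j]=p(1-p)^j$. Also $\sigma(u_n)=0$.

Take expectations and sum over $i$. Each $e_l$ receives a total coefficient of at most $\sum_{j\ge0}(1-p)^{j+1}\le1/p$. Each $\sigma(u_l)$ with $0<l<n$ receives at most $1+\sum_{j\ge0}p(1-p)^j=2$. By (1) and Lemma 4.1, $\mathbb E[A]\le3\alpha t^*+\alpha t^*$. □

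### 4.3 Cutting the optimal route into pieces

A *piece* is a walk whose first and last nodes lie in $W_0$. Let $\mathcal P_s$ be the family of pieces with at most $s$ nodes, counted with repetition.

**Lemma 4.3.** *For every integer $k\ge1$ there are pieces in $\mathcal P_{k+3}$ that together contain $V^*$ and have total length at most*
$$L_k:=t^*+\frac{\alpha t^*+2A}{k}.$$
*Each customer $v$ can be assigned to one of these pieces that contains $h(v)$, with at most $k$ customers per piece. Moreover, $\mathbb E[L_k]\le(1+9\alpha/k)\,t^*$.*

*Proof.* Consider the walk $h(u_0),\dots,h(u_n)$ and an offset $j\in\{1,\dots,k\}$. At every index $0<i<n$ with $i\equiv j\pmod k$, insert a round trip from $h(u_i)$ to its nearest backbone node. Cut the walk at that backbone node.

Each resulting piece consists of at most $k+1$ consecutive hubs and at most two further nodes. Assign $u_i$ to the piece that contains the step from $h(u_{i-1})$ to $h(u_i)$. Each piece contains at most $k$ such steps.

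The round trip at index $i$ has length at most $2\sigma(u_i)+2c(u_i,W_0)$, and it occurs for exactly one offset. Hence some offset adds at most $(\alpha t^*+2A)/k$ to the length in (1). The last claim follows from Lemma 4.2. □

### 4.4 Serving the remaining customers

A *service bound* is a function on nonempty sets $W\subseteq V$ of the form
$$F(W)=\sum_j\min_{w\in W}a_j(w),\qquad a_j\ge0, \tag{2}$$
with the following property. If $W\supseteq V^t\cup\{v_0\}$, then any closed walk $Q$ from $v_0$ that visits $W$ can be extended in polynomial time to a solution of duration at most $c(Q)+F(W)$.

Our first service bound treats each customer separately. Define
$$d(v,w)=\min_{u\in V}\{c(w,u)+c^d(u,v)\},\qquad \Phi(W)=2\sum_{v\in V}d(v,W).$$
Clearly $d(v,v)=0$ and $d(v,h(v))\le f(v)$. We also have
$$d(v,w')\le d(v,w)+c(w,w')/\beta. \tag{3}$$
For $\beta=1$, this follows from the triangle inequality for $c$. For $\beta>1$, we have $c^d\le c/\beta$ and hence $d=c^d$, so it follows from the triangle inequality for $c^d$.

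**Lemma 4.4.** *The function $\Phi$ is a service bound with $\Phi(V^*)\le t^*$ and $\mathbb E[\Phi(W_0)]\le\min\{8\kappa,2n\}\,t^*$.*

*Proof.* To serve $v\notin W$, choose $w\in W$ and $u$ attaining $d(v,W)$. The truck drives from $w$ to $u$, waits while the drone flies to $v$ and back, and returns to $w$. This takes time $2d(v,W)$. The flight is omitted if the truck visits $v$.

The bound on $\Phi(V^*)$ follows from Lemma 4.1. Taking $w=v$ in (3) gives $\Phi(W_0)\le2A/\beta$, whose expectation is at most $8\kappa t^*$. Finally, $d(v,v_0)\le f(v)+c(h(v),v_0)\le t^*/2+t^*/2$, so $\Phi(W_0)\le2nt^*$. □

When the drone is never slower than the truck, another service bound starts at only $O(\sqrt\alpha)\,t^*$. It lets groups of about $\sqrt\alpha$ customers share one detour of the truck.

Let $K=\lceil2\sqrt\alpha\rceil$. Let $x_0=v_0,x_1,\dots,x_{n-1}$ be a preorder traversal of a minimum spanning tree with respect to $c^d$. Choose $j\in\{1,\dots,K\}$ uniformly and independently of $W_0$, and put
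$$Z=\{x_0\}\cup\{x_i:i\equiv j \pmod K\}.$$
The *representative* $z(x_i)$ is the last node of $Z$ among $x_0,\dots,x_i$. Each $z\in Z$ represents at most $K$ nodes. Define
$$\Psi(W)=2\sum_{v\in V}\min\{c^d(v,z(v)),\,c^d(v,W)\}+2\sum_{z\in Z}\min\{c(z,W),\,K\,c^d(z,W)\}.$$

**Lemma 4.5.** *Suppose that $c^d\le c$. Then $\Psi$ is a service bound with $\mathbb E[\Psi(V^*)]\le2t^*$ and $\mathbb E[\Psi(W_0)]\le10\sqrt\alpha\,t^*$.*

*Proof.* Every summand is a minimum over $w\in W$, so $\Psi$ has the form (2). To extend a walk through $W$, consider each $z\in Z$ together with the unvisited customers $v$ that it represents.

- If $c(z,W)\le Kc^d(z,W)$, the truck makes a round trip from $W$ to $z$ in time $2c(z,W)$. The drone serves each $v\ne z$ by a round trip from $z$ or from $W$, whichever is shorter.
- Otherwise, the drone serves each $v$ by a round trip from $W$. By the triangle inequality,
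$$c^d(v,W)\le\min\{c^d(v,z),c^d(v,W)\}+c^d(z,W),$$
and the last term is incurred at most $K$ times.

In both cases the summands of $z$ and of the nodes it represents pay for the added time. Hence $\Psi$ is a service bound.

Each customer lies in $Z$ with probability $1/K$, and $f(v_0)=0$. Therefore
$$\mathbb E[\Psi(V^*)]\le2\sum_vf(v)+2K\,\mathbb E\Big[\sum_{z\in Z}f(z)\Big]=4\sum_vf(v)\le2t^*.$$

It remains to bound $\Psi(W_0)$. The route $\mathcal R^*$ and the edges $\{v,h(v)\}$ connect $V$. Since $c^d\le c$, their total $c^d$-length is at most $\frac32t^*$. The preorder traversal thus satisfies $\sum_l c^d(x_l,x_{l+1})\le3t^*$.

For $i\ge1$, the step from $x_l$ to $x_{l+1}$ lies between $z(x_{l+i})$ and $x_{l+i}$ exactly when $Z$ misses $x_{l+1},\dots,x_{l+i}$. This has probability $\max\{0,1-i/K\}$, and these probabilities sum to at most $(K-1)/2$. Hence
$$2\,\mathbb E\Big[\sum_v c^d(v,z(v))\Big]\le3(K-1)\,t^*\le6\sqrt\alpha\,t^*.$$
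By independence and Lemma 4.2,
$$2\,\mathbb E\Big[\sum_{z\in Z}c(z,W_0)\Big]=\frac{2\,\mathbb E[A]}K\le4\sqrt\alpha\,t^*.$$
Adding the two inequalities completes the proof. □

## 5 Approximation Approaches

### 5.1 A greedy procedure

Fix a service bound $F$ and a set $W\supseteq W_0$. The *gain* of $X\subseteq V$ is $g_W(X)=F(W)-F(W\cup X)$. By (2), it is a sum of functions of the form $X\mapsto\max_{x\in X}b(x)$ with $b\ge0$, where the empty maximum is $0$. Hence $g_W$ is monotone and submodular, and $g_W(\emptyset)=0$.

The *density* of a piece $P$ is $g_W(V_P)/c(P)$. A piece of length zero has no gain, and we give it density zero. For $\gamma\ge1$, a *$\gamma$-oracle* for a family $\mathcal P$ of pieces takes $W$ and returns a piece whose density is at least $1/\gamma$ times the largest density in $\mathcal P$. The returned piece need not belong to $\mathcal P$.

**Algorithm 1**

1. Sample the backbone and set $W=W_0$.
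2. Call the oracle. If the returned piece has density greater than $1$, accept it, add its nodes to $W$, and repeat this step.
3. Form a multigraph from the accepted pieces and a minimum spanning tree of $W_0$. Add a minimum perfect matching on the nodes of odd degree. Both the tree and the matching are computed with respect to $c$.
4. Extend an Euler tour of this multigraph to a solution, using the service bound $F$.

Every accepted piece enlarges $W$, so there are at most $n$ oracle calls.

**Lemma 5.1.** *Suppose that Algorithm 1 uses a $\gamma$-oracle for $\mathcal P$. Let $P_1,\dots,P_r\in\mathcal P$ have total length at most $L$, where $L>0$, and put $W^*=W_0\cup V_{P_1}\cup\dots\cup V_{P_r}$. For every $\lambda\ge0$, the returned solution has duration at most*
$$\tfrac32\operatorname{tsp}(W_0)+\lambda\gamma L+F(W^*)+e^{-\lambda}F(W_0). \tag{4}$$

*Proof.* Pieces have both ends in $W_0$. The multigraph in Step 3 is therefore connected, and before the matching is added, its nodes of odd degree lie in $W_0$. The tree has length at most $\operatorname{tsp}(W_0)$, and the matching at most $\frac12\operatorname{tsp}(W_0)$. It remains to bound the length of the accepted pieces plus the final value of $F(W)$.

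Put $\theta=\gamma L$ and $\Delta=F(W)-F(W^*)$, which may be negative. By monotonicity and submodularity,
$$\Delta\le g_W(W^*)\le\sum_i g_W(V_{P_i}).$$
So the oracle always returns a piece of density at least $\Delta/\theta$. In particular, $\Delta\le\theta$ when Step 2 ends.

Define
$$G(x)=\begin{cases}x&\text{if }x\le\theta,\\ \theta\,(1+\ln(x/\theta))&\text{if }x>\theta.\end{cases}$$
This function is concave and differentiable, with $G'(x)=1/\max\{1,x/\theta\}$. An accepted piece with gain $g$ and length $\ell$ satisfies $g/\ell\ge\max\{1,\Delta/\theta\}$. Consequently,
$$G(\Delta)-G(\Delta-g)\ge g\,G'(\Delta)\ge\ell .$$

Sum this over the accepted pieces, and use that $G(\Delta)=\Delta$ at the end. Their total length plus the final value of $F(W)$ is then at most
$$F(W^*)+G\big(F(W_0)-F(W^*)\big).$$
The tangent to $G$ at $\theta e^\lambda$ gives $G(x)\le\lambda\theta+e^{-\lambda}x$ for all $x$. Since $F(W^*)\ge0$, we obtain (4). □

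### 5.2 Arbitrary speed-ups

We use the following result.

**Submodular orienteering** [Belgi and Nutov, 2026, Theorem 3(i)]. *Suppose we are given a graph with nonnegative rational lengths, two endpoints, a budget and an integer $s\ge2$. Let $g$ be a monotone submodular function on node sets with $g(\emptyset)=0$, given by a value oracle. Call a walk between the endpoints feasible if its length is within the budget. A deterministic polynomial-time algorithm reports that no walk is feasible, or finds a feasible walk $Q$ such that $g(V_Q)\ge g(Y)/O(\log s)$ for every set $Y$ of at most $s$ nodes on a feasible walk.*

This yields a polynomial-time $O(\log\min\{s,n\})$-oracle for $\mathcal P_s$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive driving times. We run the algorithm with the function $g_W$ and the integer $\min\{s,n\}$, for all pairs of endpoints in $W_0$ and all budgets $2^jc_{\min}\le2sc_{\max}$ with $j\ge0$. We return the densest walk found. This works because every $P\in\mathcal P_s$ of positive length has one of these budgets in $[c(P),2c(P))$.

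**Theorem 5.1.** *The TSP-D has a randomized polynomial-time algorithm with expected ratio $O(\log^2(2\min\{\kappa,n\}))$. In particular, the expected ratio is $O(\log^2(2\alpha))$.*

*Proof.* Put $s=\lceil2\kappa\rceil$. Run Algorithm 1 with $F=\Phi$ and the above oracle for $\mathcal P_{s+1}$, so that $\gamma=O(\log(2\min\{\kappa,n\}))$.

For the analysis, take the pieces of Lemma 4.3 with $k=\lceil\alpha\rceil$. Then $\mathbb E[L_k]\le10t^*$ and $k\le2\alpha\le s\beta$.

We thin out each piece $P$ as follows. Mark its first node. Then repeatedly mark the first node whose distance along $P$ from the previous mark exceeds $c(P)/s$. Finally, mark the last node. There are at most $s+1$ marks, and every node of $P$ is within driving time $c(P)/s$ of a mark. Skipping the unmarked nodes gives a piece in $\mathcal P_{s+1}$ that is no longer than $P$.

Let $W^*$ consist of $W_0$ and all marks. If customer $v$ is assigned to $P$, then (3) gives $d(v,W^*)\le f(v)+c(P)/(s\beta)$. Each piece has at most $k$ customers, so
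$$\Phi(W^*)\le t^*+\frac{2kL_k}{s\beta}\le t^*+2L_k.$$
Apply Lemma 5.1 with $\lambda=\ln\min\{8\kappa,2n\}$ and take expectations. By Lemmas 4.2 and 4.4, the expected ratio is at most $2+10\lambda\gamma+21+1$. □

### 5.3 Bounded speed-ups

For fixed $\alpha$ we can enumerate the relevant pieces, so no orienteering algorithm is needed.

**Theorem 5.2.** *There are randomized algorithms for the TSP-D, with running time $n^{O(\alpha\log(2\alpha))}$ times a polynomial in the input size, whose expected ratio is at most*

*(i) $\ln\alpha+6.2$ on all instances;*

*(ii) $\frac12\ln\alpha+7.4$ on instances with $c^d\le c$.*

*Proof.* For (i), take $F=\Phi$ and $\lambda=\ln(8\alpha)$. For (ii), take $F=\Psi$ and $\lambda=\ln(10\sqrt\alpha)$. In both cases put $k=\lceil100\alpha\lambda\rceil$. Enumerating $\mathcal P_{k+3}$ gives a $1$-oracle within the stated time.

Apply Lemma 5.1 to the pieces of Lemma 4.3. They contain $V^*$, so $F(W^*)\le F(V^*)$. We bound the expectations of the four terms in (4).

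- The first is at most $2t^*$, by Lemma 4.2.
- The second is at most $\lambda(1+9\alpha/k)t^*\le(\lambda+0.09)t^*$, by Lemma 4.3.
- The third is at most $t^*$ in case (i) and $2t^*$ in case (ii), by Lemmas 4.4 and 4.5.
- The fourth is at most $t^*$, by the same two lemmas.

The expected ratio is thus at most $4.09+\ln(8\alpha)<\ln\alpha+6.2$ in case (i). In case (ii) it is at most $5.09+\ln(10\sqrt\alpha)<\frac12\ln\alpha+7.4$. □

## 6 Limits of Approximation

Both lower bounds use the same reduction. A *group tour* instance consists of a finite pseudometric space $(X,\rho)$, a root $x_0\in X$ and nonempty groups $X_1,\dots,X_q\subseteq X$. A group tour is a closed walk from $x_0$ that meets every group. Let $\tau^*$ be the minimum length of a group tour, and let $D$ be an upper bound on $\rho$.

### 6.1 From group tours to the TSP-D

Choose rational numbers $0<\eta\le\delta$ and an integer $M\ge\max_i|X_i|$. For each group $X_i$, create a *class* of $M$ customers. Place them at points of $X_i$, with at least one at each point. The depot is placed at $x_0$ and forms a class of its own. Let $V^t=\emptyset$.

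For distinct nodes $u,v$ placed at $x,y$, set
$$c(u,v)=\rho(x,y)+\delta,\qquad c^d(u,v)=\begin{cases}\eta&\text{if $u$ and $v$ are in the same class,}\\ \delta&\text{otherwise.}\end{cases}$$
Both functions are metrics. We have $c^d\le c$ and $\alpha\le(D+\delta)/\eta$.

**Lemma 6.1.** *This instance satisfies $t^*\le\tau^*+(q+1)\delta+2qM\eta$. Any solution of duration $t$ can be converted in polynomial time into a group tour of length at most $\big(1+\frac{D}{M\delta}\big)t$.*

*Proof.* For the first claim, the truck follows an optimal group tour and visits one customer of each class. This takes time at most $\tau^*+(q+1)\delta$. At each stop, the drone serves the rest of the class by round trips of duration $2\eta$.

For the second claim, the truck route projects to a closed walk from $x_0$ of length at most $t$. Suppose that the truck misses $q'$ classes entirely. Each of their $q'M$ customers needs a separate flight that starts and ends outside its class. Hence $t\ge2\delta Mq'$.

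Add a round trip from $x_0$ to each of the corresponding groups. This costs at most $2Dq'\le Dt/(M\delta)$ and yields a group tour. □

### 6.2 Two lower bounds

Halperin and Krauthgamer [2003] prove the following for every fixed $\varepsilon\in(0,1)$. Unless NP has quasi-polynomial Las Vegas algorithms, the group Steiner tree problem has no polynomial-time $\log^{2-\varepsilon}I$-approximation, where $I$ is the input size.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1)$. Unless NP has quasi-polynomial Las Vegas algorithms, the TSP-D has no deterministic polynomial-time $O(\log^{2-\varepsilon}(2\alpha))$-approximation. This holds even if $c^d\le c$ and $V^t=\emptyset$.*

*Proof.* Take a group Steiner tree instance with shortest path distances $\rho$, trying all roots if none is given. Doubling a tree gives a group tour, and a group tour yields a tree of no greater length. It therefore suffices to approximate $\tau^*$, at the loss of a factor $2$.

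The instance is trivial if $\max_i\rho(x_0,X_i)=0$, so we scale this maximum to $1$. Then $2\le\tau^*\le2q$. Points at distance more than $q$ from $x_0$ lie on no optimal group tour. We delete them and take $D=2q$.

Choose
$$\delta=\frac1{q+1},\qquad M=\max\{|X|,\,2q(q+1)\},\qquad\eta=\frac1{2qM}.$$
By Lemma 6.1, $t^*\le\tau^*+2\le2\tau^*$. An $r$-approximate solution thus gives a group tour of length at most $4r\tau^*$.

Both $\alpha$ and the size of the TSP-D instance are polynomial in $I$. The assumed algorithm would therefore approximate group Steiner tree within $O(\log^{2-\varepsilon}I)$. For large $I$ this is below $\log^{2-\varepsilon/2}I$, contrary to the cited result. □

Chlebík and Chlebíková [2008] prove that there is a constant $C>0$ with the following property. For every sufficiently large fixed $B$, it is NP-hard to approximate minimum dominating set within $\ln B-C\ln\ln B$ in graphs of maximum degree at most $B$.

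**Theorem 6.2.** *There is a constant $C'$ such that, for every sufficiently large fixed $a$, it is NP-hard to approximate the TSP-D within $\frac12\ln a-C'\ln\ln a$ on instances with $\alpha\le a$, $c^d\le c$ and $V^t=\emptyset$.*

*Proof.* Put $B=\lfloor\sqrt a/(\ln a)^2\rfloor$ and $\Lambda=\lceil\ln B\rceil$. Consider a graph with $q$ vertices, maximum degree at most $B$ and domination number $\mu$. Then $q\le(B+1)\mu$. Graphs of bounded size can be solved exactly, so we may assume that $\mu\ge\Lambda$.

Let $X$ consist of the vertices and a new root, with distance $1$ between any two distinct points, and take $D=1$. The groups are the closed neighborhoods of the vertices. A group tour of length $\tau$ visits a dominating set of at most $\tau$ vertices, and $\tau^*=\mu+1\le(1+1/\Lambda)\mu$.

Choose
$$\delta=\frac1{(B+1)\Lambda},\qquad M=(B+1)\Lambda^2,\qquad\eta=\frac1{(B+1)^2\Lambda^3}.$$
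For large $a$ we have $\alpha\le2(B+1)^2\Lambda^3\le a$. Since $q+1\le(B+1)\tau^*$, Lemma 6.1 gives $t^*\le(1+3/\Lambda)\tau^*$. Moreover, $D/(M\delta)=1/\Lambda$.

An $r$-approximation for the TSP-D with $r\le\frac12\ln a$ thus approximates $\mu$ within
$$r\,(1+3/\Lambda)(1+1/\Lambda)^2=r+O(1).$$
For large $a$ we also have $\ln B-C\ln\ln B\ge\frac12\ln a-(C+2)\ln\ln a-1$. The claim follows with $C'=C+3$. □

Both theorems extend to randomized algorithms. By Markov's inequality, an algorithm with expected ratio $r$ achieves ratio $r+1$ with probability at least $1/(r+1)$. Repetition amplifies this probability. The cited hardness results come from gap reductions. A randomized algorithm with the ratio of Theorem 6.1 would therefore give bounded-error quasi-polynomial algorithms for NP. One with the ratio of Theorem 6.2 would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Conclusions

The linear dependence on the drone's speed-up in earlier guarantees for the TSP-D can be avoided. When $\alpha$ is part of the input, the ratio $O(\log^2(2\alpha))$ is achievable. When $\alpha$ is fixed and the drone is never slower than the truck, the ratio $(\frac12+o(1))\ln\alpha$ is achievable. Under the stated complexity assumptions, the exponent in the first bound and the coefficient in the second are optimal.

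These are worst-case results. The running times are large, and we have not tested the algorithms. If the drone may be slower on some edges, our bounds only place the optimal coefficient of $\ln\alpha$ between $\frac12$ and $1$. We also leave open whether $3/2+\alpha$ can be improved substantially for small speed-ups such as $\alpha=2$. The truck waits during every flight in our solutions, so letting the two vehicles work simultaneously is a natural next step.

## References

N. Agatz, P. Bouman, and M. Schmidt. Optimization approaches for the traveling salesman problem with drone. ERIM report, version of June 27, 2016. Journal version in *Transportation Science*, 52(4):965–981, 2018.

A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

G. Călinescu and A. Zelikovsky. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 9(3):281–294, 2005.

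C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proceedings of FOCS*, 2005.

M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206(11):1264–1275, 2008.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8):709–726, 2010.

A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *Proceedings of STOC*, 2003.

M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

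E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, pages 585–594, 2003.

S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. In *Proceedings of ICALP*, 2012. Full version: arXiv:1110.2207.

C. C. Murray and A. G. Chu. The flying sidekick traveling salesman problem: Optimization of drone-assisted parcel delivery. *Transportation Research Part C*, 54:86–109, 2015.

M. S. bin Othman, A. Shurbevski, and H. Nagamochi. Approximation algorithms for the traveling salesman with a drone. IPSJ SIG Technical Report, 2017.

R. Ravi and F. S. Salman. Approximation algorithms for the traveling purchaser problem and its variants in network design. In *Proceedings of ESA*, 1999.

D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of STOC*, 1997.

L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 2001.

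X. Wang, S. Poikonen, and B. Golden. The vehicle routing problem with drones: several worst-case results. *Optimization Letters*, 11(4):679–697, 2017.

L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.

A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical report, University of Virginia, 1996.

## Appendix

### A.1 A polylogarithmic guarantee from older tools

The following result is due to Călinescu and Zelikovsky [2005]. We use it in the form given in the full version of Im et al. [2012, Theorem 3.1].

*Fix $\varepsilon>0$. Suppose we are given a metric on at most $m$ points with $m\ge2$, a root, a budget $b$ and a nonnegative monotone submodular reward. In polynomial time one can find a path from the root of length $O(\log^{2+\varepsilon}m)\,b$ whose reward is at least a constant times that of every path from the root of length at most $b$.*

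Here the loss depends on the size of the metric, so we confine the pieces to small neighborhoods.

**Theorem A.1.** *For every fixed $\varepsilon>0$, this subroutine yields a randomized polynomial-time algorithm for the TSP-D with expected ratio $O(\log^{3+\varepsilon}(2\alpha))$.*

*Proof.* Let $m=\lceil3\alpha\ln(3\alpha)\rceil$. Let $N(u)$ consist of the $\min\{m,n\}$ nodes closest to $u$ in $c$, including $u$, with ties broken in a fixed way.

After sampling, add to $W_0$ every node $u$ for which $N(u)$ misses the original backbone. Each node is added with probability at most $(1-p)^m\le p$. By Lemma 4.1, the enlarged backbone satisfies $\mathbb E[\operatorname{tsp}(W_0)]\le\frac53t^*$. The value $\Phi(W_0)$ does not increase, and every $N(u)$ now meets $W_0$.

Let $\mathcal P$ consist of the closed pieces that lie within a single set $N(u)$ and repeat no node except their endpoint. We show that pieces in $\mathcal P$ of total length at most $4t^*$ cover $V^*$. Write $\mathcal R^*=(r_0,r_1,\dots)$, start with $i=0$, and put $u=r_i$.

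- Suppose that the route later leaves $N(u)$, first at $r_j$. Let $\ell$ be its length from $r_i$ to $r_j$. Every node of $N(u)$ is within $c(u,r_j)\le\ell$ of $u$. For $w\in N(u)\cap W_0$, the piece $(w,r_i,\dots,r_{j-1},w)$ therefore has length at most $4\ell$. We continue with $i=j$.
- Otherwise, the rest of the route lies in $N(u)$ and ends at $v_0$. Putting $v_0$ in front of it gives a closed piece of at most twice its length, and we stop.

Shortcutting repeated nodes gives the required pieces.

For the oracle, run the cited algorithm with reward $g_W$ on each $N(u)$. Use every root in $N(u)\cap W_0$ and every budget $2^jc_{\min}\le2nc_{\max}$ with $j\ge0$. Close each returned path, which at most doubles its length, and return the densest result. This is a $\gamma$-oracle for $\mathcal P$ with $\gamma=O(\log^{2+\varepsilon}(2\alpha))$.

Lemma 5.1 with $F=\Phi$, $L=4t^*$ and $\lambda=\ln(8\alpha)$ now bounds the expected ratio by $\frac52+4\lambda\gamma+2$. □

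### A.2 Limited flight range

Suppose that each flight may take at most $t^{\max}$. Set $\beta=1$, and restrict the minimum that defines $d(v,w)$ to nodes $u$ with $2c^d(u,v)\le t^{\max}$.

The choice $u=v$ remains available, so $d(v,v)=0$, and (3) still holds. The round trip from $h(v)$ to $v$ is no longer than the flight that serves $v$ in the optimal solution. Hence $d(v,h(v))\le f(v)$ still holds. All flights used in Lemma 4.4 are feasible.

The proofs use no other properties of $d$. Thus the $O(\log^2(2\alpha))$ bound of Theorem 5.1, Theorem 5.2(i) and Theorem A.1 remain valid with a limited range. We do not claim this for Theorem 5.2(ii).
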